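# Cause-effect inference by comparing regression errors under arbitrary bounded noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether least-squares regression reveals the causal direction when the noise is neither small nor independent of the cause. We assume that the variables are bounded, that the cause has a density, and that the causal regression function is composed of entire and meromorphic functions. Examples are tanh networks and Gaussian processes with Gaussian kernel. The excess error of the best rational model of degree $k$ then decays faster than exponentially in causal direction. We prove that it does not do so in anticausal direction, for every bounded noise distribution and almost every mechanism in any family that meets a mild nonlinearity condition. For a fixed nonlinear mechanism with nonvanishing slope, the same holds at all noise levels outside a set of Hausdorff dimension zero. For randomly drawn mechanisms of this kind, we obtain a consistent algorithm for two variables. We also prove almost sure identifiability of the whole causal graph under arbitrary parent-dependent noise densities with uniformly bounded support.

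## 1 Introduction

A joint distribution of two variables can be factorized in either order, so cause and effect can be told apart only under additional assumptions. Most identifiability theorems place these assumptions on the noise. It is required to be independent and to enter additively (Shimizu et al., 2006; Hoyer et al., 2009; Peters et al., 2014), before a fixed nonlinearity (Zhang and Hyvärinen, 2009), or through a location-scale transformation (Immer et al., 2023). Gao et al. (2020) allow general conditionals but constrain the residual variances.

Blöbaum et al. (2019) take another route. They write the effect as $E=\phi(C)+\alpha N$, where $\phi$ is the regression function and $N$ may depend on the cause $C$. They postulate that $\phi$ is unrelated to the distribution of $(C,N)$, and they prove that the regression error is smaller in causal direction for equally scaled variables as $\alpha\to0$. Two questions remain open in their work. The first is what can be said when the noise is not small. The second arises from the success of simple models in their experiments: is the regression simpler, in some precise sense, in causal direction?

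Several later works bear on these questions. Marx and Vreeken (2019) justify regularized regression scores at low noise, assuming that the anticausal model needs at least as many parameters. Daniušis (2026) shows that the anticausal regression, in rank coordinates, is less regular at the boundary for bounded monotone location-scale models with smooth positive densities. Mesters et al. (2026) require only mean independence of the errors and identify linear models for generic coefficients and noise moments. They suggest that nonlinear function classes could be treated under a suitable detectability assumption.

In this work, we answer both questions for bounded variables and mechanisms composed of entire and meromorphic functions. The noise need not be generic, smooth, symmetric or independent.

1. For every such noise distribution and almost every mechanism in a sufficiently rich family, rational models approach the optimal error faster than exponentially in causal direction only (Theorem 1).
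2. If the mechanisms are drawn independently and the noise has a conditional density given the parents, the causal graph is almost surely identifiable (Theorem 2).
3. For two variables and a random mechanism, a comparison of two eigenvalues is consistent (Theorem 3).

To our knowledge, no earlier result identifies a nonparametric class of regression functions against every bounded noise distribution.

The proof borrows from approximation theory. Gonchar (1972) discovered that rapid rational approximation forces single-valuedness, and Sadullaev (1986) characterized it by Hankel determinants. Our upper bound on a determinant follows the idea of interpolation determinants (Laurent, 1994). The new step is a determinant of joint moments whose leading coefficient does not depend on the noise.

Section 2 fixes the setting, and Section 3 contains the theory. Section 4 presents the algorithm. Section 5 shows by examples why the assumptions are needed.

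## 2 Preliminaries

### 2.1 Problem setting and notation

We observe real variables $X,Y$, of which one is the cause $C$ and the other is the effect $E$. With $\phi(c)=\mathbb E[E|c]$, we can always write

$$E=\phi(C)+N,\qquad \mathbb E[N|C]=0 .$$

We call $\phi$ the mechanism and put $E_\alpha=\phi(C)+\alpha N$ for $\alpha>0$.

Let $\mathcal R_k$ be the set of quotients of real polynomials of degree less than $k$. The *excess error* $\delta_k\ge 0$ is defined by

$$\delta_k(X|Y)^2=\inf_{r\in\mathcal R_k}\mathbb E[(X-r(Y))^2]-\mathbb E[\operatorname{Var}[X|Y]]=\inf_{r\in\mathcal R_k}\mathbb E\big[(\mathbb E[X|Y]-r(Y))^2\big].$$

We call the regression of $X$ on $Y$ **simple** if $\delta_k(X|Y)^{1/k}\to0$. This property does not depend on the units of either variable.

The letter $K$ denotes large constants that may change from line to line. They never depend on the degrees $k,m$ or on $\varepsilon$. Bounds on exceptional sets are understood in terms of outer measure.

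### 2.2 General idea

The optimal errors themselves cannot be compared at large noise. Take $p_C(c)=6c(1-c)$ on $[0,1]$, $\phi(c)=(c+c^2)/2$ and independent uniform noise. The assumptions of Blöbaum et al. (2019) hold. Yet after scaling to $[0,1]$, the causal error tends to $1/12$ as $\alpha\to\infty$, while the anticausal error is at most $\operatorname{Var}[C]=1/20$.

We therefore compare how fast the optimal errors are approached. Without noise, the anticausal regression is $\phi^{-1}$. Its continuation to the complex plane is multivalued, which prevents fast rational approximation.

To carry this obstruction over to $N+b\phi(C)$, we construct a determinant that is very small whenever a rational model fits well. It is a polynomial in $b$, and its leading coefficient is the determinant of the noise-free relation. A polynomial whose leading coefficient is not too small can be very small only on a thin set.

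### 2.3 Assumptions

A **network function** is a function $\mathbb R^d\to\mathbb R$ obtained by finitely many compositions of

- entire functions of any number of variables that are real at real arguments, and
- meromorphic functions on $\mathbb C$ that are real and finite on $\mathbb R$.

Network functions are real-analytic. They include polynomials and networks of any depth with tanh, logistic, SiLU, GELU, sine or Gaussian activations. ReLU networks are not included.

A **probe** on a compact interval $J$ is a non-affine network function $f:\mathbb R\to\mathbb R$ with $f'\neq0$ on $J$. A family $(\phi_\theta)_{\theta\in\mathbb R^p}$ is **rich on $J$** if $(\theta,c)\mapsto\phi_\theta(c)$ is a network function and there are $\theta_0,\theta_1$ and a probe $f$ on $J$ with

$$\phi_{\theta_0+b\theta_1}=\phi_{\theta_0}+bf\qquad(b\in\mathbb R).\tag{1}$$

We use the following assumptions.

1. **Compact supports:** $C$ has a density and takes values in a compact interval $J$. The noise $N$ is bounded and $\mathbb E[N|C]=0$. The distribution of $(C,N)$ is otherwise arbitrary.
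2. **Network mechanism:** $\phi$ is a network function.
3. **Independence postulate:** With the distribution of $(C,N)$ fixed, $\phi=\phi_\theta$ is drawn from a family that is rich on $J$, and $\theta$ has a density. The family and the density may themselves be drawn at random beforehand.

The observer need not know the family, and the mechanism drawn need not be monotone. Two standard models satisfy Assumption 3.

*Neural networks.* Take a fully connected architecture with at least one hidden layer, an affine output layer and a non-affine network function $\sigma$ as activation. Let the weights and biases have any joint density. To verify (1), keep a single path through the network and let $b$ be its output weight. Give each hidden unit on the path a bias $a$ with $\sigma'(a)\sigma''(a)\ne0$ and a small weight $w\ne0$. The first unit is then a probe. If $u$ is a probe, so is $v=\sigma(wu+a)$ for small $w$, since $v''/v'=u''/u'+O(w)$.

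*Gaussian processes.* A centered process with kernel $e^{-(c-c')^2/2}$ has the entire sample paths $e^{-c^2/2}\sum_j\xi_jc^j/\sqrt{j!}$, with independent standard normal $\xi_j$. Choose $c_0\notin J$ and put $f(c)=e^{-(c-c_0)^2/2}$. Then $f$ is a probe, and $b=\phi(c_0)$ is standard normal and independent of $h=\phi-bf$. Given $h$, the family $h+bf$ is rich. Other length scales are treated in the same way.

## 3 Theory

We first linearize the regression problem. For bounded $X,Y$, let $A(X|Y)$ be the linear map that sends a pair $(P,Q)$ of real polynomials to the sequence

$$\Big(\mathbb E\big[(XQ(Y)-P(Y))\,Y^j\big]\Big)_{j\ge0}.\tag{2}$$

Polynomials and pairs of polynomials carry the Euclidean norm of their coefficients. Restricting to degrees less than $m$ and to $j<\ell$ gives an $\ell\times2m$ matrix $A_{m,\ell}(X|Y)$.

If $X$ and $Y$ take values in $I=[-\frac12,\frac12]$, we define

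$$s_k(X|Y)=\min\big\{\|A(X|Y)(P,Q)\|_{\ell^2}:\ \deg P,\deg Q<k,\ \|(P,Q)\|=1\big\}.$$

On $I$ we have $\sum_jy^{2j}\le4/3$. Hence $A(X|Y)$ is the expectation of a rank-one operator of norm at most $\frac43\sqrt{5/4}<\frac32$. For $r=P/Q$, we may replace $XQ(Y)-P(Y)$ in (2) by $Q(Y)(\mathbb E[X|Y]-r(Y))$. This gives

$$s_k(X|Y)\le\tfrac43\,\delta_k(X|Y).\tag{3}$$

### 3.1 Error asymmetry theorem

We need four lemmas. The first two collect classical facts and are proved in the appendix.

**Lemma 1 (Network functions).** *Let $u$ be a network function of one variable.*

*(i) It extends holomorphically to $\mathbb C\setminus S$, where $S$ is closed, countable and disjoint from $\mathbb R$.*

*(ii) On every compact interval, $\rho_k(u)=\inf_{r\in\mathcal R_k}\sup|u-r|$ satisfies $\rho_k(u)^{1/k}\to0$.*

*(iii) If $u$ is not affine, its extension is not injective.*

**Lemma 2 (Propagation of smallness).** *Let $\Omega\subset\mathbb C$ be a bounded domain containing a compact set $F$ and a compact real interval $J$. There is $K$ such that every holomorphic $u$ on $\Omega$ with $|u|\le1$ satisfies*

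$$\int_J\log\frac1{|u(x)|}\,dx\le K\log\frac1{|u(z)|}\qquad(z\in F).$$

The next lemma quantifies the obstruction in the absence of noise.

**Lemma 3 (Noise-free relation).** *Let $C$ have a density on $J$, and let $f$ be a probe on $J$. There are $K$ and an integer $L\ge2$ such that, for all $m\ge1$, every singular value of $A_{m,Lm}(C|f(C))$ is at least $K^{-m}$.*

**Proof:** Let $P,Q$ have degree less than $m$ and $\|(P,Q)\|=1$. Put

$$R(z)=zQ(f(z))-P(f(z)).$$

We first show that $R$ is not too small at some complex point. By Lemma 1 and the open mapping theorem, there are disjoint closed discs $D_1,D_2\subset\mathbb C\setminus S$ such that $f(D_1)\cap f(D_2)$ contains a disc $D_0$. For $w\in D_0$, choose $z_i\in D_i$ with $f(z_i)=w$. Then

$$Q(w)=\frac{R(z_1)-R(z_2)}{z_1-z_2},\qquad P(w)=z_1Q(w)-R(z_1).$$

By Cauchy's estimates, the norm of a polynomial of degree less than $m$ is at most $K^m$ times its supremum on $D_0$. Therefore $|R(z)|\ge K^{-m}$ at some $z\in D_1\cup D_2$.

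Next, fix a bounded domain $\Omega\supset J\cup D_1\cup D_2$ whose closure avoids $S$. There is $M\ge1$, independent of $m,P,Q$, with $|R|\le M^m$ on $\Omega$. Lemma 2 gives $\int_J\log(M^m/|R|)\,dc\le Km$. Let $\nu$ be the measure with density $\min(p_C,1)$, and let $\lambda>0$ be its mass. Jensen's inequality yields

$$\mathbb E[R(C)^2]\ge\int R^2d\nu\ge\lambda\exp\Big(\frac2\lambda\int\log|R|\,d\nu\Big)\ge K^{-m}.\tag{4}$$

It remains to detect this with few moments. The inverse $g$ of $f$ is real-analytic on the compact interval $f(J)$. By Bernstein's theorem, there are $\kappa>1$ and real polynomials $g_d$ of degree at most $d$ with $|g-g_d|\le K\kappa^{-d}$ on $f(J)$. The polynomial $H=g_{(L-1)m}Q-P$ has degree less than $Lm$, and

$$|H(f(c))-R(c)|\le K^m\kappa^{-(L-1)m}\qquad(c\in J).$$

No constant so far depends on $L$. By (4), we can fix $L$ so that the right-hand side is at most $\frac12\mathbb E[R(C)^2]^{1/2}$ for all $m,P,Q$. Then

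$$\mathbb E[R(C)H(f(C))]\ge\tfrac12\mathbb E[R(C)^2]\ge K^{-m}.$$

Since $|H|\le K^m$ on $f(J)$ and $\deg H<Lm$, Lagrange interpolation at equally spaced nodes gives $\|H\|\le K^m$, with a larger $K$. By the Cauchy–Schwarz inequality, the left-hand side above is at most $\|H\|\,\|A_{m,Lm}(C|f(C))(P,Q)\|$. The claim follows. □

We now introduce the noise.

**Lemma 4 (Determinant).** *In the setting of Lemma 3, let $J\subset I$. For each $k\ge1$ one can select $4k$ rows, independently of $Y$, such that the resulting minor $\Delta_k(Y)$ of $A_{2k,2Lk}(C|Y)$ has the following properties for some integer $1\le D\le Kk^2$. The constant $K$ depends only on $f$, $J$ and $p_C$.*

*(i) For every bounded random variable $Z$, the map $b\mapsto\Delta_k(Z+bf(C))$ is a polynomial of degree $D$. Its leading coefficient has modulus at least $K^{-k^2}$.*

*(ii) If $Y$ takes values in $I$, then $|\Delta_k(Y)|\le\big(27^ks_k(C|Y)\big)^k$.*

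*(iii) If $Y$ is complex-valued and $|Y|\le M$ with $M\ge1$, then $|\Delta_k(Y)|\le(4k)!\,M^D$.*

**Proof:** The matrix $A_{2k,2Lk}(C|f(C))$ has at most $2^{2Lk}$ maximal minors. By the Cauchy–Binet formula, their squares sum to the product of its $4k$ squared singular values. Lemma 3 thus provides a set $T$ of rows with $|\Delta_k(f(C))|\ge K^{-k^2}$.

The entries of the minor are $-\mathbb E[Y^{i+j}]$ and $\mathbb E[CY^{i+j}]$, with $i<2k$ and $j\in T$. Every term in the expansion of the determinant therefore has the same total degree in $Y$, namely

$$D=2k(2k-1)+\sum_{j\in T}j\le(8L+4)k^2 .$$

This proves (iii). It also shows that the coefficient of $b^D$ in $\Delta_k(Z+bf(C))$ is $\Delta_k(f(C))$ and that no higher power occurs. This proves (i).

For (ii), let $(P,Q)$ attain the minimum $s_k=s_k(C|Y)$. Consider the $k$-dimensional space of pairs $(UP,UQ)$ with $\deg U<k$. Multiplying a pair by a monomial shifts the sequence (2), so

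$$\|A(C|Y)(UP,UQ)\|\le\sqrt k\,\|U\|\,s_k .$$

The Mahler measure $\mathsf M$ is multiplicative, and $\mathsf M(V)\le\|V\|\le2^{\deg V}\mathsf M(V)$ for every polynomial $V$ (Mahler, 1960). Hence $\|(UP,UQ)\|\ge4^{-k}\|U\|$.

By the min-max principle, the selected square matrix has $k$ singular values of size at most $8^ks_k$. Its other $3k$ singular values are at most $3/2$. Their product is at most $(8^ks_k)^k(27/8)^k\le(27^ks_k)^k$. □

We can now state the main result.

**Theorem 1 (Error asymmetry).** *Let Assumption 1 hold.*

*(a) If $\phi$ is a network function, the regression of $E_\alpha$ on $C$ is simple for every $\alpha$.*

*(b) If $\phi$ is a probe on $J$, the set of $\alpha>0$ for which the regression of $C$ on $E_\alpha$ is simple has Hausdorff dimension zero.*

*(c) Let $(\phi_\theta)$ be rich on $J$, let $E^\theta=\phi_\theta(C)+N$, and let $B\subset\mathbb R^p$ be a compact box. For all $k\ge1$ and $0<\varepsilon<1$,*

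$$\operatorname{vol}\{\theta\in B:\ \delta_k(C|E^\theta)\le\varepsilon^k\}\le\frac K{\log(1/\varepsilon)} .$$

*The constant $K$ depends on the noise only through a bound on $|N|$.*

*In particular, under Assumptions 1–3, almost surely the causal regression is simple and the anticausal regression is not. Moreover,*

$$\lim_{k\to\infty}\Pr\big[\delta_k(E|C)<\delta_k(C|E)\big]=1 .$$

**Proof:** Part (a) follows from $\delta_k(E_\alpha|C)\le\rho_k(\phi)$ and Lemma 1. For the rest, we rescale $C$ so that $J\subset I$.

(b) Put $b=1/\alpha$. It suffices to treat $b$ in a bounded interval. Choose $\tau>0$ such that $Y_b=\tau N+b\tau\phi(C)$ takes values in $I$ for all these $b$. Apply Lemma 4 with $f=\tau\phi$, and let $\pi_k(b)$ be $\Delta_k(Y_b)$ divided by its leading coefficient. If $s_k(C|Y_b)\le\varepsilon^k$, then $b$ lies in

$$\Lambda_k(\varepsilon)=\{z\in\mathbb C:\ |\pi_k(z)|\le(K\varepsilon)^{k^2}\}.$$

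We use two facts on logarithmic capacity (Ransford, 1995, Theorems 5.2.5 and 5.1.3). For a monic polynomial $\pi$ of degree $D$, the set $\{|\pi|\le t\}$ has capacity $t^{1/D}$. Capacity is continuous along increasing sequences of Borel sets. For $K\varepsilon<1$, they show that

$$\bigcup_{n}\bigcap_{k\ge n}\Lambda_k(\varepsilon)$$

has capacity at most $(K\varepsilon)^{1/K}$. By (3), this set contains every $b$ for which the regression of $C$ on $Y_b$ is simple. Letting $\varepsilon\to0$ places all such $b$ in a Borel set of capacity zero. By Frostman's lemma, such a set has Hausdorff dimension zero. The map $b\mapsto1/b$ preserves this property.

(c) Let $B'$ be the set of $\theta\in B$ for which $E^\theta$ takes values in $I$. We prove

$$\operatorname{vol}\{\theta\in B':\ s_k(C|E^\theta)\le\varepsilon^k\}\le\frac K{\log(1/\varepsilon)}.\tag{5}$$

This implies (c) by (3), because rescaling the effect achieves $B'=B$.

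Enlarge $B$ so that it contains the segment $\theta_0+[0,1]\theta_1$ from (1), and apply Lemma 4 to the probe $f$ in (1). By real-analyticity and compactness, $\theta\mapsto E^\theta$ extends holomorphically to a product $\Omega_1\times\dots\times\Omega_p\supset B$ of bounded domains, with $|E^\theta|\le M$ for some $M\ge1$. The noise enters only through $M$. By Lemma 4(iii),

$$u(\theta)=\frac{\Delta_k(E^\theta)}{(4k)!\,M^D}$$

is holomorphic and bounded by $1$.

By Chebyshev's theorem, a monic polynomial of degree $D$ has modulus at least $4^{-D}$ somewhere on $[0,1]$. Lemma 4(i), with $Z=\phi_{\theta_0}(C)+N$, thus yields $\theta^*\in B$ with $|u(\theta^*)|\ge K^{-k^2}$. Applying Lemma 2 to one coordinate after another, we obtain

$$\int_B\log\frac1{|u(\theta)|}\,d\theta\le K\log\frac1{|u(\theta^*)|}\le Kk^2 .$$

On the set in (5), Lemma 4(ii) gives $|u|\le(27\varepsilon)^{k^2}$. For $\varepsilon\le27^{-2}$, Markov's inequality proves (5). For larger $\varepsilon$, it holds after increasing $K$.

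Finally, (5) and Fatou's lemma show that

$$\operatorname{vol}\{\theta\in B':\ s_k(C|E^\theta)^{1/k}\to0\}=0.\tag{6}$$

This gives the almost sure statement. Since $\theta$ has a density, (c) also gives $\sup_k\Pr[\delta_k(C|E)\le\varepsilon^k]\to0$ as $\varepsilon\to0$. For a random family, we condition on it and use dominated convergence. By (a), $\Pr[\delta_k(E|C)>\varepsilon^k]\to0$ for each fixed $\varepsilon$. The last claim follows. □

### 3.2 Causal graphs

Let $G$ be a directed acyclic graph, and let $X_j=\phi_j(X_{\mathrm{pa}(j)})+N_j$ have the joint density

$$\prod_{j=1}^d q_j\big(x_j-\phi_j(x_{\mathrm{pa}(j)})\ \big|\ x_{\mathrm{pa}(j)}\big).\tag{7}$$

The $q_j$ are fixed conditional densities with mean zero that vanish outside a common bounded interval. They may depend on the parents in any measurable way. For a root, $\phi_j$ is a fixed constant.

The other mechanisms are independent random network functions. For every $R>0$, each is assumed to satisfy Assumption 3 with families that are rich on $[-R,R]$ in each argument, whenever the other arguments are fixed in $[-R,R]$. Both models of Section 2.3 qualify. For networks, start the path at the argument in question. For Gaussian processes, take $c_0=(R+1,\dots,R+1)$.

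For a set $V$ of nodes, call $j\in V$ *terminal* if $\mathbb E[X_j|X_{V\setminus\{j\}}]$ agrees almost surely with a network function. That function is unique, because it is analytic and the variables have a joint density.

**Theorem 2 (Identifiability of the graph).** *Under these assumptions, the following procedure recovers $G$ from the joint distribution with probability one. Choose a terminal node, declare as its parents the arguments on which its regression function depends, delete the node, and repeat.*

**Proof:** Let $V$ be one of the finitely many node sets that are closed under taking parents. The density of $X_V$ is the product of the corresponding factors in (7).

If $j$ has no child in $V$, its regression on the other variables is $\phi_j$, so $j$ is terminal. For a parent $i$, the analytic function $\theta\mapsto\partial_i\phi_{j,\theta}(0)$ is nonconstant by (1). Hence $\phi_j$ almost surely depends on all its arguments.

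It remains to show that a node $j$ with a child in $V$ is almost surely not terminal. Fix a causal order, and let $l$ be the last child of $j$ in $V$. Let $W$ collect the variables of $V$ before $l$ other than $X_j$, and let $W'$ collect those after $l$. No factor that contains $x_j$ involves $W'$. Thus

$$\mathbb E[X_j|X_{V\setminus\{j\}}]=\mathbb E[X_j|W,X_l].$$

Suppose this equals $F(W,X_l,W')$ for a network function $F$. If $W'$ is nonempty, then for a set of $(w,x_l)$ of positive volume, $F(w,x_l,\cdot)$ is constant on a set of positive volume. By analyticity it is constant for these $(w,x_l)$, and then for all $(w,x_l)$. So $F$ does not depend on $W'$. By Lemma 1, for almost every $w$, the regression of $X_j$ on $X_l$ is simple under the conditional distribution given $W=w$.

Now condition on the mechanisms before $l$. The earlier variables then lie in $[-R,R]$ for some integer $R$. Condition also on the family $(\phi_{l,\theta})$ that belongs to this $R$. Given $W=w$, we have

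$$X_l=\phi_{l,\theta}(X_j,w)+N_l .$$

Neither the distribution of $W$ nor the conditional distribution of $(X_j,N_l)$ depends on $\theta$. The latter satisfies Assumption 1 for almost every $w$.

Restrict $\theta$ to a box and rescale $X_j,X_l$ into $I$. The conditional quantities $s_k(X_j|X_l)$ are jointly measurable in $(\theta,w)$. By (6), for almost every $w$, they satisfy $s_k^{1/k}\to0$ only on a null set of $\theta$. By Fubini's theorem and (3), for almost every $\theta$ the conditional regression is not simple for almost every $w$. Hence $j$ is almost surely not terminal. □

### 3.3 Remark

The order of the quantifiers matters in Theorem 1. An adversary may design the noise with full knowledge of the family and of the density of $\theta$, provided the drawn value of $\theta$ is unknown. In part (b), the adversary may even know $\phi$, and only the noise level has to avoid a thin set.

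The lower bounds never use $\mathbb E[N|C]=0$. They therefore persist if a fixed bounded function is added to the mechanism. The causal excess error then grows by at most the supremum of that function.

## 4 Algorithm

The excess error involves the unknown optimal error. The quantity $s_k$ avoids this, and it requires no nonconvex optimization. For a sample $(x_a,y_a)_{a\le n}$ in $I^2$, put

$$w_a=(-1,-y_a,\dots,-y_a^{k-1},\ x_a,x_ay_a,\dots,x_ay_a^{k-1})^{\mathsf T}.$$

Summing a geometric series shows that the empirical version $\hat s_k(X|Y)^2$ is the smallest eigenvalue of

$$\frac1{n^2}\sum_{a,b=1}^n\frac{w_aw_b^{\mathsf T}}{1-y_ay_b}.\tag{8}$$

It is a conditional moment statistic in the spirit of Bierens (1982).

**Algorithm 1.**

1. Divide each variable by the smallest number among $1,2,4,\dots$ that brings its sample into $I$.
2. Compute $\hat s_k(X|Y)$ from (8), and $\hat s_k(Y|X)$ with the roles exchanged.
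3. Return "$X$ causes $Y$" if $\hat s_k(Y|X)<\hat s_k(X|Y)$, and "$Y$ causes $X$" if the reverse inequality holds. In case of a tie, make no decision.

**Theorem 3 (Consistency).** *Let Assumptions 1–3 hold, and let the sample be i.i.d. given the mechanism. If $k=k_n\to\infty$ and $k_n=o(\log n)$, then the probability, over mechanism and sample, that Algorithm 1 is correct tends to one.*

*If $C$ and $E$ are known to lie in $I$ and Step 1 is skipped, then the convergence is uniform over all noise distributions that keep $E$ in $I$, for fixed distributions of the cause and the mechanism.*

**Proof:** Given the mechanism, the divisors in Step 1 almost surely settle at the values determined by the supports. It suffices to analyze the algorithm with these divisors. They take countably many values, and (5) applies to each. Since $\theta$ has a density, dominated convergence gives

$$\eta(\varepsilon):=\sup_k\Pr[s_k(C|E)\le\varepsilon^k]\to0\qquad(\varepsilon\to0).$$

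In either direction, the empirical operator $\hat A$ is an average of independent rank-one operators of norm less than $3/2$. Hence $\mathbb E\|\hat A-A\|_{\mathrm{HS}}^2\le9/(4n)$, where $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert–Schmidt norm. Also $|\hat s_k-s_k|\le\|\hat A-A\|_{\mathrm{HS}}$.

The decision is correct if $s_k(C|E)>\varepsilon^k$, if $s_k(E|C)\le\varepsilon^k/2$, and if both estimation errors are at most $\varepsilon^k/4$. By (3) and Markov's inequality, the error probability is therefore at most

$$\eta(\varepsilon)+\Pr\big[\rho_k(\phi)>\tfrac38\varepsilon^k\big]+\frac{72}{n\varepsilon^{2k}} .$$

For fixed $\varepsilon$, the last two terms vanish as $n\to\infty$. Letting $\varepsilon\to0$ proves consistency.

In the second statement, we have $|N|\le1$. The constant in (5) is then the same for all noise distributions, so $\eta(\varepsilon)\to0$ uniformly. The other two terms do not involve the noise. □

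## 5 Examples

### 5.1 Limits of the theorem

**Affine mechanisms must be excluded.** Let $(C,N)$ be uniform on the unit disc and let $\phi(c)=c$. Then $(C,E_\alpha)$ is uniform on an ellipse, so both regressions are linear for every $\alpha$.

**Exceptional noise levels exist.** Put $P_2(x)=(3x^2-1)/2$, and consider on $[-1,1]^2$ the density

$$\tfrac14\Big(1+\tfrac14xy+\tfrac1{16}\big(xP_2(y)+yP_2(x)\big)\Big).$$

Both regression functions equal $x/12+P_2(x)/48$, which is a probe on $[-1,1]$. Thus $\alpha=1$ is exceptional in Theorem 1(b).

**Exponential decay occurs in anticausal direction.** Let $(C,N)$ be uniform on the unit disc and let $Y=N+be^C$ with $0<b<1/40$. For complex $|y|<3/2$, Rouché's theorem shows that $c^2+(y-be^c)^2-1$ has exactly two zeros in $|c|<2$. Their sum is holomorphic in $y$. Given $Y=y$, the cause is uniform between these zeros.

The anticausal regression is thus holomorphic on a disc containing the support of $Y$, and $\delta_k(C|Y)$ decays at least exponentially. So the exponential scale in Theorem 1 is optimal. Analyticity on the support alone would not separate the two directions.

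**Piecewise linearity does not separate them either.** Let $C$ and $N$ be independent and uniform on $[0,1]$ and $[-1,1]$, respectively. Let $\phi$ be continuous, strictly increasing and piecewise linear, and let $g$ be its inverse, extended by constants. Then $\mathbb E[C|E_\alpha=e]=\frac12(g(e-\alpha)+g(e+\alpha))$ is piecewise linear for every $\alpha$.

### 5.2 Unbounded variables

Without boundedness, both regressions can be network functions at every noise level. Let $\phi(c)=c+c^3$, and let $\phi(C)$ and $N$ be independent standard normal variables. The anticausal regression is a rescaled Gaussian convolution of $\phi^{-1}$, which is entire.

For the smaller class of rational mechanisms, however, identifiability survives. This covers Gaussian noise.

**Proposition 1.** *Let $C$ have a density, and let $C$, $h(C)$ and $N$ have finite moments of all orders. For almost every $(a,b)\in\mathbb R^2$, the regression of $C$ on $Y=h(C)+aC+bC^2+N$ is not a rational function.*

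**Proof:** If the regression lies in $\mathcal R_m$, then $\det A_{m,2m}(C|Y)=0$. This determinant is a polynomial in $(a,b)$, and it suffices to show that it is nonzero for each $m$. As in Lemma 4, its homogeneous part of highest possible degree is $\det A_{m,2m}(C|aC+bC^2)$.

Take $(a,b)=(-2t,1)$ and $U=C-t$, so that $aC+bC^2=U^2-t^2$. Unitriangular row and column operations turn the determinant into $\pm\det(\mathbb E[U^{i+2j}])_{0\le i,j<2m}$. By Andréief's identity and the Vandermonde formula, this equals

$$\pm\frac1{(2m)!}\,\mathbb E\prod_{i<j}(C_j-C_i)^2(C_i+C_j-2t),$$

where $C_1,\dots,C_{2m}$ are independent copies of $C$. Its leading coefficient in $t$ is nonzero because $C$ has a density. □

## 6 Conclusion

For bounded variables and generic nonlinear network mechanisms, the regression is simpler in causal direction, in the sense that rational models approach it faster than exponentially. This holds for every bounded noise distribution and needs no scaling convention. Under the assumptions of Section 3.2, it determines the whole causal graph.

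The results are asymptotic in the model degree. Our constants are not explicit, the required samples may be very large, and we have not evaluated Algorithm 1 empirically. It remains open which class beyond rational functions is identifiable for unbounded variables, and what the optimal sample complexity is.

## Appendix

### Proof of Lemma 1

(i) We use induction on the number of compositions. If an entire function is applied to functions with the stated property, we take the union of their sets $S$. If a meromorphic $\sigma$ is applied to a nonconstant function $g$, we add to $S$ the points that $g$ maps to poles of $\sigma$. None of them is real. Since $\mathbb C\setminus S$ is connected, they do not accumulate in it. The enlarged set is thus closed and countable. For constant $g$ there is nothing to prove.

(ii) The argument goes back to Walsh (1935). Substitute $z\mapsto1/(z-a)$ with a real $a$ outside the interval. This preserves degrees of rational functions. Now $u$ is holomorphic outside a compact countable set $S'$, including at infinity, and the new interval $J'$ has distance $\eta>0$ from $S'$.

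Let $0<\varepsilon<\eta$. The set $S'$ has capacity zero, so there is a monic polynomial $q$ of some degree $d\ge1$ with zeros in $S'$ and $|q|<\varepsilon^d$ on $S'$ (Fekete polynomials; Ransford, 1995, Section 5.5). Take a cycle $\Gamma$ that surrounds $S'$ once, so closely that it stays away from $J'$ and $|q|<\varepsilon^d$ on $\Gamma$. For $z\in J'$, Cauchy's formula gives

$$u(z)=u(\infty)+\frac1{2\pi i}\int_\Gamma\frac{q(z)^n-q(\zeta)^n}{q(z)^n(z-\zeta)}\,u(\zeta)\,d\zeta+\frac1{2\pi i}\int_\Gamma\frac{q(\zeta)^n}{q(z)^n}\,\frac{u(\zeta)}{z-\zeta}\,d\zeta .$$

The first two terms form a rational function of degree at most $dn$. The last term is $O((\varepsilon/\eta)^{dn})$. Taking real parts on $J'$ at most doubles the degree. Hence $\limsup_k\rho_k(u)^{1/k}\le\sqrt{\varepsilon/\eta}$, and $\varepsilon$ is arbitrary.

(iii) Suppose $u$ is injective on $\mathbb C\setminus S$. Let $T$ be the set of points of $S\cup\{\infty\}$ near which $u$ has no meromorphic extension. It is compact in the Riemann sphere and countable. If it is nonempty, it has an isolated point, which is an essential singularity. By the Casorati–Weierstrass theorem, $u$ maps some open set near this point into the image of a fixed disc away from it. This contradicts injectivity.

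So $u$ is rational, and injectivity forces degree one. A real Möbius map without a real pole is affine. □

### Proof of Lemma 2

We may assume $u\not\equiv0$. The function $v=\log(1/|u|)$ is nonnegative and superharmonic. By the Riesz decomposition,

$$v=h+\int G(\cdot,w)\,d\mu(w),$$

where $h\ge0$ is harmonic, $G$ is the Green function of $\Omega$ and $\mu\ge0$. It suffices to prove the inequality for $h$ and for each $G(\cdot,w)$ with a common constant.

Choose a domain $U\supset F\cup J$ with closure in $\Omega$. For $h$, and for $G(\cdot,w)$ with $w\notin U$, the claim follows from Harnack's inequality on $U$. For $w\in U$, the integral $\int_JG(x,w)\,dx$ is uniformly bounded, because $G(x,w)\le\log(\operatorname{diam}\Omega/|x-w|)$. Moreover, $G(z,w)$ has a positive lower bound for $z,w\in\overline U$. This completes the proof. □
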